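# No Fixed Ratio Is Enough: Exponential Separations for the Learning Rates of LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

LoRA+ trains the two adapter matrices with learning rates in a fixed ratio. Its justification concerns the size of feature updates, and leaves open how much the ratio can matter for the loss. We show that it can matter exponentially. For every rank, we construct a smooth convex task that full finetuning solves in $O(\kappa)$ gradient steps, as does LoRA if the ratio is changed once. With any fixed ratio, any initialization scale, and any schedule satisfying a standard descent condition, LoRA needs $\exp(\Omega(\sqrt\kappa))$ steps. This bound covers gradient, sign and spectral descent. On the transposed task, equal learning rates need exponential time and LoRA+ needs polynomial time. For gradient descent at rank one, both separations occur in linear least squares. Finally, we bound how long a factor can remain undertrained on any smooth convex task. The bound is polynomial for a moving ratio. For a fixed ratio it is exponential and matches our construction.

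## 1 Introduction

Low Rank Adaptation (LoRA, Hu et al., 2021) finetunes a pretrained matrix $W^*$ by adding a trainable product $BA$. Hayou, Ghosh and Yu (2024a) argued that in a wide network, a common learning rate leaves one factor undertrained. Their method, LoRA+, sets $\eta_B=\lambda\eta_A$ for a fixed $\lambda\gg1$. They observed larger gains on harder tasks, suggested that efficient feature updates should reduce the loss faster, and left open how the best ratio depends on the task.

Later work cast doubt on the importance of the ratio. A fixed ratio is equivalent to a change of the LoRA multiplier (Schulman et al., 2025; Li et al., 2026), and well-tuned standard LoRA is often competitive with its variants (Lee et al., 2026). This raises two questions. How much training time can separate learning rates save? Does a fixed ratio, tuned for the task, capture that saving?

**Related Work.** The scaling analysis of LoRA+ was extended to initialization and rank by Hayou et al. (2024b), Chen et al. (2026) and Liao and Yu (2026). These works estimate feature updates over a bounded number of steps. Mu and Klabjan (2025) bounded the gradient norm along LoRA gradient descent, and Wang et al. (2026) improved their logarithmic rate to a polynomial one. Such bounds do not control the loss.

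In matrix factorization and sensing, the imbalance between the factors is known to affect convergence rates (Ward and Kolda, 2023; Xu et al., 2024; Castin et al., 2026). The closest work is by Xiong et al. (2024). They show that overparameterized matrix sensing slows down polynomially as the initialization shrinks, and they repair this with one modification of the factors. The slowdown found here is exponential and holds at every initialization scale. Du et al. (2017) obtained exponential time for gradient descent from a long chain of saddle points. Our losses are convex in $BA$, and our main example has only $4r^2$ relevant parameters.

Our proofs use the path-length method of Łojasiewicz and Kurdyka (Kurdyka, 1998). The least-squares example also uses the conservation law of Du et al. (2018). Giving each block its own step size is classical (see Bolte et al., 2014).

**Contributions.** We prove that, among descent methods, LoRA+ can be exponentially faster than standard LoRA. We also prove that a moving ratio can be exponentially faster than every fixed ratio. To our knowledge, neither separation was known. On some tasks, therefore, no choice of a fixed ratio is adequate. We also give a matching upper bound on how long a fixed ratio can leave a factor undertrained.

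## 2 Setup and Definitions

Let $f(W)$ be the finetuning loss when $W\in\mathbb R^{n\times n}$ is added to the pretrained weights. LoRA minimizes
$$F(A,B)=f(BA),\qquad A\in\mathbb R^{r\times n},\quad B\in\mathbb R^{n\times r}.$$
The multiplier is absorbed into $B$. We use the default initialization, `Init[1]`: $B=0$, and $A$ has independent $\mathcal N(0,1/n)$ entries. Full finetuning means gradient descent on $f$ from $W=0$.

For $\gamma>0$, put $\theta=(\gamma A,B/\gamma)$. The loss has the same formula in these coordinates. A method with ratio $\lambda$ becomes a method with the single learning rate $\eta=\sqrt{\eta_A\eta_B}$ when $\gamma$ is chosen suitably. For gradient descent, $\gamma=\lambda^{1/4}$. For normalized methods such as sign descent, $\gamma=\lambda^{1/2}$.

**Definition 1 (Descent run with a fixed ratio).** Fix $c_0\in(0,1/4]$. A step $\Delta\theta_t=\theta_{t+1}-\theta_t$ is a *$\gamma$-descent step* if
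$$F(\theta_t)-F(\theta_{t+1})\ \ge\ c_0\,\|\Delta\theta_t\|\,\big(\|\nabla F(\theta_t)\|+\|\Delta\theta_t\|\big).\tag{1}$$
A *descent run with a fixed ratio* is a sequence of such steps with the same $\gamma$.

Condition (1) combines the descent conditions of Absil et al. (2005) and Attouch et al. (2013). With a suitable $c_0$, it covers the following methods whenever their steps pass the Armijo test, meaning that they achieve a fixed fraction of the first-order decrease.

- Gradient descent with $\eta_t\le1$.
- Sign descent, which is Adam without averaging, with $\eta_t\le\|\nabla F\|_1$. Here $c_0$ depends on the number of nonzero gradient entries.
- Spectral descent, which is Muon without momentum, with $\eta_t$ at most the sum of the nuclear norms of the two gradients.

The ratio and the schedule may be chosen with full knowledge of the task and the initialization. Ratios that vary by a bounded factor are also covered, after decreasing $c_0$.

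**Definition 2 (Solving and stalling).** Fix an accuracy $\tau\in(0,1/20]$. Our tasks depend on a large parameter $\kappa$. A run *solves* the task once $F-\min f\le\tau$. It *stalls* if
$$F(\theta_t)-\min f\ge\tfrac15\qquad\text{for all }t\le e^{c\sqrt\kappa}.$$

**Notation.** Unmarked norms are Euclidean or Frobenius. We fix a failure probability $\delta\in(0,1)$. Positive constants $c,C$ depend only on $(r,c_0,\tau,\delta)$, and $\kappa$ is sufficiently large in terms of these. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. Throughout,
$$\sigma=\kappa^{-1/2},\qquad m=K_*\sigma,\qquad J=\lfloor\tau/(10m)\rfloor,$$
where the large constant $K_*$ is chosen in the proofs. Thus $J=\Theta(\sqrt\kappa)$ and $mJ\le1/200$.

## 3 Why a Fixed Ratio Stalls

### 3.1 A Linear Toy Model

Take $r=1$ and the linear model $x\mapsto D(W^*+BA)x$. The frozen readout is $D=\operatorname{diag}(\sqrt{w_j}\,2^{-j})_{0\le j\le J}$, with $w_0=1$ and $w_j=m$ for $j\ge1$. There are two training inputs, a strong one $e_1$ and a weak one $\sigma e_2$. On both, the label exceeds the pretrained output by $(\sqrt{w_j})_j$.

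Write $(p,q)$ for the relevant entries of $A$ and $b=(b_0,\dots,b_J)$ for those of $B$. The square loss is
$$F=\underbrace{\tfrac12\sum_jw_j(2^{-j}b_jp-1)^2}_{F^{\rm s}}+\underbrace{\tfrac12\sum_jw_j(2^{-j}b_j\sigma q-1)^2}_{F^{\rm w}}.\tag{2}$$
The corresponding $f$ is 1-smooth and vanishes at a rank-one update. Any width $n\ge\sqrt\kappa$ is allowed.

**Intuition.** Output $0$ carries almost all of the loss. Fitting it on both inputs requires $q/p\approx1/\sigma$. The other outputs carry little loss, but they reward growth: every doubling of $|p|\|b\|$ allows one more of them to be fitted, and gains about $m/2$. Increasing $q/p$ by one gains only about $\sigma\ll m$.

With a fixed ratio, $p$ grows along with $b$, and $q$ never gets far ahead of it. The model therefore neglects half of the task until it has used up the $J$ small gains. That takes exponentially long.

**Proposition 1 (Every fixed ratio stalls).** On task (2), the following hold with probability at least $1-\delta$.

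1. Every gradient descent run with a fixed ratio that satisfies (1) stalls.
2. Training $B$ alone for $O(1)$ gradient steps, and then $A$ alone for $O(\kappa)$ steps, solves the task. So do $O(\kappa)$ steps of full finetuning.

### 3.2 Standard LoRA versus LoRA+

In the transposed task $W\mapsto f(W^\top)$, the input features have geometrically decaying variances, and a small part of the target lies along each of them. Now $B$ is neglected while $A$ pursues these hard features. A large $\eta_B/\eta_A$ prevents this.

**Proposition 2 (LoRA+ can be exponentially faster).** On the transpose of task (2), the following hold with probability at least $1-\delta$.

1. Every gradient descent run with $\eta_A=\eta_B$ that satisfies (1) stalls.
2. For every $\lambda\ge Cn^2\kappa^6$, gradient descent with suitable constant learning rates in ratio $\lambda$ solves the task in $O(\kappa^{3/2})$ steps.

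All the fast LoRA runs in this paper consist of descent steps too. In a run that trains one factor at a time, $\gamma$ varies from step to step.

## 4 General Ranks, Optimizers and Losses

The proof for the toy model uses a conservation law specific to gradient descent. Our main result holds for every method that satisfies (1).

**Theorem 1 (Exponential separations).** For every rank $r$ and width $n\ge2r$, there is a convex, $C$-smooth, $C$-Lipschitz loss $f$ with a minimizer of rank $r$, for which the following hold with probability at least $1-\delta$.

1. Every descent run with a fixed ratio stalls. This holds simultaneously for all $\gamma>0$ and all rescalings of the initialization.
2. Training $B$ alone for $O(1)$ gradient steps, and then $A$ alone for $O(\kappa)$ steps, solves the task. So do $O(\kappa)$ steps of full finetuning.
3. On the transposed task, every descent run with $\gamma\le1$ stalls. For every $\lambda\ge Cn^2\kappa^6$, gradient descent with suitable constant learning rates in ratio $\lambda$ solves it in $O(\kappa^{3/2})$ steps.

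The loss involves only $4r^2$ entries of $(A,B)$. So the constant $c_0$ for sign and spectral descent does not depend on $n$ or $\kappa$. By transposition, part 1 has a counterpart for `Init[2]`, where $B$ is random and $A=0$. The stall in part 3 persists if the factors are rebalanced after each step, as proposed by Castin et al. (2026).

To see whether a fixed ratio can do even worse, we express in terms of the loss the requirement that neither factor be undertrained.

**Definition 3 (Efficiency in loss).** Let $0<\varepsilon\le1\le R$ and $N=1+\|A\|\|B\|$. The pair $(A,B)$ is *$(\varepsilon,R)$-efficient* if neither of the following lowers $F$ by more than $\varepsilon$:

- a change of $A$ alone with $\|B\|\|\Delta A\|\le RN$;
- a change of $B$ alone with $\|\Delta B\|\|A\|\le RN$.

This notion does not depend on $\gamma$.

**Theorem 2 (How long inefficiency can last).** Let $f$ be convex and 1-smooth, with $f(0)-\inf f\le2$. The following hold at every rank and width, with absolute constants in parts 1 and 2.

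1. From any pair with $F\le f(0)$, gradient descent with a suitable moving ratio reaches an $(\varepsilon,R)$-efficient pair within $N^2(2R/\varepsilon)^{C/\varepsilon}$ steps.
2. From any $\theta$ with $F\le f(0)-\varepsilon$, gradient descent with any fixed ratio and $\eta_t=c/(1+\|\theta_t\|^2)$ reaches one within $(1+\|\theta\|)^4\exp(CR/\varepsilon^2)$ steps.
3. The dependence on $R$ in part 2 is sharp. With $\varepsilon=1/4$, $r=1$ and $\|\theta\|=O(1)$, the method can need $\exp(\Omega(R))$ steps.

For $\varepsilon=1/4$, the worst-case duration is thus $\exp(\Theta(R))$ with a fixed ratio and polynomial in $R$ with a moving one. The schedule in part 1 follows a simple rule.

> **Moving ratio:** when one factor can lower the loss substantially on its own, train it alone for a while, with step size inversely proportional to the squared norm of the other factor.

## 5 Conclusion and Limitations

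Separate learning rates for $A$ and $B$ can save exponentially many steps, even on convex tasks that LoRA can fit exactly. A fixed ratio obtains this saving on some tasks and cannot obtain it on others. The cause is a small, hard part of the task that makes both factors grow.

The separations are worst-case results for exact gradients, and the task is built for the given rank. We report no experiments. The lower bounds require (1), so they cover Adam with momentum only along runs that satisfy it. They do not cover oscillating runs, such as a constant learning rate that eventually crosses the edge of stability. We expect that some such runs leave the plateau sooner.

## A Proofs

### A.1 Conventions

In the lower bounds we work in the coordinates $\theta$ and again call its factors $A,B$. We discard the entries that the loss ignores, which preserves (1). Write
$$A=(P\ \ Q),\qquad B=\begin{pmatrix}U\\V\end{pmatrix},$$
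where $P,Q,U$ are $r\times r$. In the toy model, $P=p$, $Q=q$ and $U=b_0$. Put
$$\rho=\|\theta\|,\quad s=\|\theta_0\|,\quad \alpha=\sigma_{\min}(P),\quad d_t=\sum_{i<t}\|\Delta\theta_i\|,\quad \chi=\min(\rho^2,\rho/\alpha).$$
A bound on $\chi$ will mean that the weak input has not been learned.

We prove stalling from every start with $BA=0$ that has one of two types.

- **Type I:** $B=0$ and $\sigma_{\min}(P)\ge c_1s$, with $s>0$ arbitrary.
- **Type II:** $s\le C$.

For suitable constants, `Init[1]` has type I with probability at least $1-\delta/4$. This event is invariant under scaling, so it serves for all $\gamma$ at once. On a transposed task the factors exchange roles. If $\gamma\le1$, Markov's inequality then gives type II with probability at least $1-\delta/4$.

Constants $C_K,c_K$ may also depend on a parameter $K$. The constants in the estimates of A.1–A.4 do not depend on $K_*$. We choose $K_*\ge1$ after all of them, and then take $\kappa$ large.

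Write $\Delta F=F(\theta_t)-F(\theta_{t+1})$. On both tasks, $-1\le F\le f(0)\le C$ along the run. Hence (1) gives
$$\|\Delta\theta\|\le\frac{\Delta F}{c_0\|\nabla F\|},\qquad \|\Delta\theta\|^2\le\frac{\Delta F}{c_0},\qquad \sum_t\|\Delta\theta_t\|^2\le C.\tag{3}$$

We consider times $t\le T=\lfloor2^{J/2}\rfloor$, so $d_t\le C\sqrt T$. If $s$ exceeds a large multiple of $\sqrt T$, the start has type I and $\alpha\ge c\rho$ throughout. Then $\chi\le C$, which is all that the lower bounds will require. We may therefore assume that
$$\rho_t^2\le CT\qquad(t\le T).\tag{4}$$

### A.2 Reaching the Plateau and Staying on It

Each task has a plateau level $F_*$.

**Lemma 1.** Suppose there are $c>0$ and a set $\mathcal C$ of at most $r+2$ real numbers with the following property. For every $K$ there is $K_0$ such that, for large $\kappa$, every iterate with $F>F_*+K_0m$ satisfies:

(i) if $\rho\le K$, then $(1+\rho)\|\nabla F\|\ge c\operatorname{dist}(F,\mathcal C)^{1/2}$;

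(ii) if the start has type I and $d\le\min(K/s,\,c_1s/2)$, then $\|\nabla F\|\ge cs\,(F-F_*)^{1/2}$.

Then there is a constant $K_0$ with the following property. If $t_0$ is the first time at which $F\le F_*+K_0m$, then $d_t\le C$ and $\chi_t\le C$ for all $t\le t_0$.

*Proof.* While (ii) applies and $t+1<t_0$, (3) gives
$$\|\Delta\theta_t\|\le\frac Cs\Big(\sqrt{F_t-F_*}-\sqrt{F_{t+1}-F_*}\Big).$$
These bounds sum to at most $K_1/s$, with $K_1$ independent of $K$. If $s\ge s_1$ for a large constant $s_1$, induction shows that (ii), with $K=K_1$, applies at every $t<t_0$. The last step has length at most $C$ by (3).

Now let $s<s_1$. While (i) applies, the first two bounds in (3) give
$$\frac{\|\Delta\theta_t\|}{1+\rho_t}\le\frac{C\,\Delta F}{\sqrt{\operatorname{dist}(F_t,\mathcal C)+\Delta F}}\le C\int_{F_{t+1}}^{F_t}\operatorname{dist}(x,\mathcal C)^{-1/2}\,dx.$$
The integral over $[-1,f(0)]$ is at most $C$. So $1+\rho_t\le C(1+s_1)=:K_2$, with $K_2$ independent of $K$. Induction with $K=K_2$ gives $d_t\le C$ up to time $t_0$.

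Take the larger of the two values of $K_0$. Finally, $d\le C$ implies that either $\rho\le C$ or $\alpha\ge c\rho$. ∎

**Lemma 2.** Let $u\ge1$, and suppose an iterate satisfies $d\le Ku$ and $\alpha\rho\ge cu^2$. Then
$$1/\alpha\le C(1+d/u^2),\qquad \alpha\ge c_K\max(\rho,u),$$
and the next iterate satisfies $\chi\le C_K$.

*Proof.* Let $C_1$ be a large constant. If $s\le C_1(1+d)$, then $\rho\le C(1+d)\le C_Ku$, and both bounds follow from $\alpha\ge cu^2/\rho$.

Otherwise the start has type I and $\alpha\ge c_1s-d\ge c\max(1,\rho)$. Then $\alpha^2\ge c\alpha\rho\ge cu^2$, and both bounds follow again.

One step changes $\alpha$ and $\rho$ by at most $C$. So at the next iterate, either $\rho\le C_K$ or $\alpha\ge c_K\rho$. ∎

In both inductions below, $K'$ denotes the larger of the bounds on $\chi$ in Lemmas 1 and 2.

### A.3 Proof of Stalling in Propositions 1 and 2

Let $F_*=\frac12+mJ=f(0)-\frac12$, and put
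$$z_j=2^{-j}b_j,\quad x=\sum_jw_jz_j,\quad v^2=\sum_jw_jz_j^2,\quad y=p+\sigma q,\quad h^2=p^2+\sigma^2q^2.$$
Then $f(0)-F=xy-\frac12h^2v^2$, and
$$\partial_{b_j}F=w_j2^{-j}(z_jh^2-y),\qquad \partial_pF=pv^2-x,\qquad \partial_qF=\sigma(\sigma qv^2-x).$$
Since $F\le f(0)$ and $xy\le2hv$, we have $hv\le4$. It follows that
$$|F^{\rm w}-f(0)/2|\le C\sigma|q|v\le C\sigma\chi,\qquad |\partial_qF|\le C\sigma/|p|.\tag{5}$$

**Reaching the plateau.** We check the hypotheses of Lemma 1. In both of its cases, $\|A\|\|B\|\le C_K$. Hence
$$|F-F_*-\tfrac12(b_0p-1)^2|\le C_Km.$$
For large $K_0$, this gives $|b_0p-1|\ge\sqrt{F-F_*}\ge\sqrt m$. Therefore
$$|\partial_{b_0}F|\ge|p|\sqrt{F-F_*}-C_K\sigma\rho.\tag{6}$$
Since $\sigma/\sqrt m\to0$, this proves (ii).

For (i), take $\mathcal C=\{F_*,f(0)\}$, and write $M=hv$ and $G=\|\nabla F\|$. If $M\ge1/4$, then $|b_0p|\ge1/5$, because $|M^2-b_0^2p^2|\le C_Km$. So $|p|\ge1/(5\rho)$, and (6) suffices.

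If $M<1/4$, the gradient formulas give $|x|\le G+vM$ and $|y|\le G+hM$. Thus
$$\tfrac12M^2\le xy\le G^2+2\rho GM+M^3.$$
This forces $M\le C(1+\rho)G$, and hence $f(0)-F\le xy\le C(1+\rho)^2G^2$. So (i) holds.

**Staying on the plateau.** For $t\ge t_0$, put $u=2^{(F_*+K_0m-F)/m}$. This is nondecreasing and at least 1. We prove by induction that
$$d\le Ku,\qquad\chi\le K',\qquad|q-q_{t_0}|\le K''(\sigma/m)\,u,\tag{7}$$
where $K$ is large and $K''$ depends on $K$. Lemma 1 gives (7) at $t_0$. Assume it at time $t$.

*Step 1: the size of $p$.* By (5), and since $K_*$ is large, $|F^{\rm w}-f(0)/2|\le m$. Hence
$$F^{\rm s}\le\tfrac12mJ+(K_0+1)m-m\log_2u.\tag{8}$$
In particular, $|b_0p|\ge1/2$. On the other hand,
$$F^{\rm s}\ge\tfrac12mJ-m\sum_{j\ge1}\min\big(\tfrac12,\,2^{-j}|p|\|b\|\big)\ge\tfrac12mJ-\tfrac m2\log_2(|p|\|b\|)-Cm.$$
So $|p|\|b\|\ge cu^2$. Lemma 2 gives $|p|\ge c_K\max(\rho,u)$ and $\chi_{t+1}\le K'$. For large $K_*$, it follows that
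$$\sigma|q|\le m|p|,\qquad |q^2-q_{t_0}^2|\le p^2.$$

We have $\langle b,\nabla_bF\rangle=\langle A,\nabla_AF\rangle$. So a gradient step changes $\|b\|^2-\|A\|^2$ by exactly $\|\Delta b\|^2-\|\Delta A\|^2$. By (3) and $\|b_{t_0}\|\le C$, we get $\|b\|^2\le2p^2+C$. Together with $|p|\|b\|\ge1/2$, this gives $\|b\|\le C|p|$, with $C$ independent of $K$.

*Step 2: the size of the gradient.* Now put $G=\|\nabla F\|/m$. Choose $j$ with $4|p|\|b\|\le2^j<8|p|\|b\|$. By (4), $1\le j\le J$. The formula for $\partial_{b_j}F$ gives
$$G\ge2^{-j}|p|/2\ge1/(16\|b\|)\ge c/|p|.\tag{9}$$

Output $j$ contributes $\ell_j=w_j(z_jy-\frac12z_j^2h^2)$ to $f(0)-F$. Direct calculation gives
$$\ell_j=\frac{w_jy^2}{2h^2}-\frac{4^j(\partial_{b_j}F)^2}{2w_jh^2},\qquad \ell_j\ge-b_j\,\partial_{b_j}F,\qquad \frac{y^2}{h^2}\ge1-2m.$$
Suppose $Gu\le1$, and let $k=\lfloor\log_2G^{-2}\rfloor$. By (4) and (9), $0\le k\le J$, and $2^j/h\le C/G$ for $j\le k$. Use the first formula for $j\le k$ and the second for $j>k$. This yields
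$$f(0)-F\ge\tfrac12+\tfrac12mk-Cm-mG\|b\|.$$
Since $\|b\|\le2Ku$, we obtain $Gu\ge c\,4^{-KGu}$.

If $Gu<(\log_2K)/(4K)$, this would give $Gu\ge c/\sqrt K$, which is impossible for large $K$. So in every case
$$Gu\ge(\log_2K)/(4K).$$

*Step 3: the next iterate.* Let $u'=u_{t+1}$. By (3), for large $K$,
$$\|\Delta\theta\|\le\frac{CK}{\log K}\,u\log\frac{u'}u\le K(u'-u).$$
The learning rate is $\eta=\|\Delta\theta\|/(mG)\le C_K\,u(u'-u)/m$. By (5) and $|p|\ge c_Ku$, we get $|\Delta q|\le C_K(\sigma/m)(u'-u)$. Taking $K''$ to be this constant proves (7) at time $t+1$.

Thus $\chi\le K'$ up to time $T$, and (5) gives $F\ge F^{\rm w}\ge\frac12-m$. ∎

### A.4 Proof of Stalling in Theorem 1

**The loss.** We use four functions.

- $\Phi(x)$ equals $0$ for $x\le0$, equals $4x^2$ on $[0,\frac18]$, and equals $x-\frac1{16}$ for $x\ge\frac18$.
- $e(M)$ equals $\frac12\|M-I\|^2$ when $\|M-I\|\le\sqrt r$, and $\sqrt r\|M-I\|-r/2$ otherwise.
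- $\psi(0)=0$ and $\psi'(x)=-1/(1+x_+)$ for $x\le2^J$. Beyond that point, $\psi'$ rises linearly to $0$ at $2^{J+1}$ and then stays $0$. So $\psi\ge-J-2$.
- $\mu(M)=-\log\big(\frac1r\operatorname{tr}\exp(-S)\big)$, where $S=(M+M^\top)/2$.

The soft minimum $\mu$ is concave and 1-smooth (Nesterov, 2007). Its gradient is $\Gamma=\exp(-S)/\operatorname{tr}\exp(-S)$, and
$$\lambda_{\min}(S)\le\mu\le\lambda_{\min}(S)+\log r.$$

For $W$ with $r\times r$ blocks $W_{ij}$, define
$$g=\Phi\big(\tfrac5{16}-\sigma\operatorname{tr}W_{12}\big)+m\,\psi(\mu(W_{21})),\qquad f=g+\Phi\big(e(W_{11})-g\big).$$
The functions $e$ and $g$ are convex, Lipschitz and smooth. The outer function is also convex, Lipschitz and smooth, and it is nondecreasing in $e$ and in $g$. So $f$ has the stated properties. The rank-$r$ choice $U=P=I$, $Q=I/\sigma$, $V=2^{J+1}I$ minimizes both $e$ and $g$, and hence $f$. Moreover,
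$$f\ge\max(g,\ e-\tfrac1{16}),\qquad f(0)=\tfrac r2-\tfrac1{16},\qquad -m(J+2)\le\min f\le0.$$

Along the run, $e\le r/2$. So $e=\frac12\|E\|^2$ with $E=UP-I$, and
$$\|U\|\le C/\alpha,\qquad|\operatorname{tr}UQ|\le C\chi.\tag{10}$$
Put $\omega=\Phi'(e-g)\in[0,1]$ and $y=1+\mu(VP)_+$. If $\omega<1$, then $F=g+\omega^2/16$. By (4), $\mu(VP)\le2^J$. So for some $\phi\in[0,1]$,
$$\begin{aligned}\nabla_UF&=\omega EP^\top-(1-\omega)\sigma\phi\,Q^\top,\\ \nabla_VF&=-(1-\omega)(m/y)\,\Gamma P^\top,\\ \nabla_PF&=\omega U^\top E-Z,\qquad Z:=(1-\omega)(m/y)\,V^\top\Gamma.\end{aligned}\tag{11}$$

**Reaching the plateau.** Take $F_*=\frac14$ and $\mathcal C=\{\frac14\}\cup\{\frac k2-\frac1{16}:0\le k\le r\}$. In both cases of Lemma 1, $|g-\frac14|\le C_Km$. For large $K_0$ we then have $F-g\ge(F-F_*)/2$. Hence $\omega\ge c\sqrt{F-F_*}\ge c\sqrt m$. Also $e>g\ge\frac18$, so $\|E\|\ge\frac12$. By (11),
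$$\|\nabla F\|\ge\omega\alpha/2-\sigma\rho.\tag{12}$$
This proves (ii). It also proves (i) when $\omega<1$. In that case $e\le0.4$, so $\sigma_{\min}(UP)\ge0.1$ and $\alpha\ge0.1/\rho$.

It remains to prove (i) when $\omega=1$. Then $F=e-\frac1{16}$. Put $M=UP$, which is bounded, and let
$$D_0=\|MM^\top-M^\top\|=\|(\nabla_UF)U^\top\|\le\rho\|\nabla F\|.$$
The symmetric matrix $Y=MM^\top$ satisfies $\|Y-M\|=D_0$ and $\|Y^2-Y\|\le CD_0$. Rounding its eigenvalues to $0$ or $1$ gives an orthogonal projector $\Pi$ with $M=\Pi+X$ and $\|X\|\le CD_0$. Let $k=r-\operatorname{rank}\Pi$. Expanding in $X$,
$$e=\tfrac k2-\operatorname{tr}((I-\Pi)X)+\tfrac12\|X\|^2,$$
$$\operatorname{tr}(\nabla_UF\,\nabla_PF)=\operatorname{tr}(EM^\top E)=\operatorname{tr}((I-\Pi)X)+O(\|X\|^2).$$
So $|e-k/2|\le C(1+\rho)^2\|\nabla F\|^2$, which proves (i).

**Staying on the plateau.** For $t\ge t_0$, put $u=\exp\big((F_*+K_0m-F)/(2m)\big)\ge1$. We prove by induction that
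$$d\le Ku,\qquad\chi\le K'.$$
Lemma 1 gives this at $t_0$. Assume it up to time $t$. By (10), and since $K_*$ is large,
$$|g-\tfrac14-m\psi(\mu(VP))|\le m.\tag{13}$$

*Step 1: the size of $P$.* We have $F\ge g$ and $\psi(\mu)\ge-\log y$. So (13) gives $y\ge cu^2$. Also $e\le F+\frac1{16}\le\frac13$, so $\sigma_{\min}(UP)\ge\frac16$. Since $\sigma_{\min}(VP)\ge\mu(VP)-\log r$,
$$\alpha\rho\ge\max\big(\tfrac16,\ y-1-\log r\big)\ge cu^2.$$
Lemma 2 now applies. In particular, $\chi_{t+1}\le K'$.

*Step 2: the size of the gradient.* We claim that, with $c$ independent of $K$,
$$\|\nabla F\|\ge c\,m\min(1,\alpha)/u.\tag{14}$$
We may assume that $\|\nabla F\|\le m\min(1,\alpha)/u$.

If $\omega>0$, then $e>g\ge\frac18$ by (13), so (12) holds. In every case, therefore,
$$\omega\le2(\|\nabla F\|+\sigma\rho)/\alpha\le2m+C_K\sigma\le3m.\tag{15}$$
Hence $F\le g+m$. If $\mu\ge0$, then $\psi(\mu)=-\log y$, and (13) gives $y\le Cu^2$. If $\mu<0$, then $y=1$ and the same bound holds.

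If $y\le2+2\log r$, then $\|\nabla_VF\|\ge cm\alpha$, which proves (14).

Otherwise, the symmetric part $S$ of $VP$ satisfies $S\succeq(y/2)I$. Since $\operatorname{tr}\Gamma^2\ge1/r$,
$$\|\nabla_VF\|\,\|Z\|\ge(1-\omega)^2\frac{m^2}{y^2}\operatorname{tr}(\Gamma S\Gamma)\ge\frac{cm^2}{u^2}.$$
By (10), (11), (15) and Lemma 2,
$$\|Z\|\le\|\nabla F\|+\frac{C(\|\nabla F\|+\sigma\rho)}{\alpha^2}\le\frac{C\|\nabla F\|}{\min(1,\alpha)^2}+\frac{C_K\sigma}u.$$
Combining these bounds with $\|\nabla F\|\le m/u$ gives
$$\frac{cm^2}{u^2}\le\frac{C\|\nabla F\|^2}{\min(1,\alpha)^2}+\frac{C_K\sigma m}{u^2}.$$
For large $K_*$, the last term is at most half of the left side. This proves (14).

*Step 3: the next iterate.* Let $u'=u_{t+1}$. By (3), (14) and Lemma 2,
$$\|\Delta\theta\|\le C(u+d/u)\log(u'/u).$$
We use this bound when $u'\le2u$. When $u'>2u$, we use $\|\Delta\theta\|\le C\le C(u'-u)$. In both cases,
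$$d_{t+1}\le\Big(1+C\Big(\frac1u-\frac1{u'}\Big)\Big)d_t+C(u'-u).$$
The product of the first factors over all steps is at most $\exp(C)$. Hence $d_{t+1}\le\exp(C)(d_{t_0}+Cu')$. These constants do not depend on $K$, so a large $K$ closes the induction.

Thus $\chi\le K'$ up to time $T$. By (13),
$$F\ge g\ge\tfrac14-m(J+3)\ge0.24.$$
Since $\min f\le0$, the run stalls. ∎

**Rebalancing.** For a start with $\gamma\le1$, we may take $\rho$ to be the norm of the full pair of factors, which is initially bounded. The proof then needs to carry only three things from one step to the next: the loss, the bound $\rho_{t+1}\le\rho_t+\|\Delta\theta_t\|$, and the bound on $|\operatorname{tr}UQ|$ obtained from $\chi$. All three survive any refactorization of $BA$ that does not increase $\rho$. Balancing the factors minimizes $\rho$, so it is such a refactorization.

### A.5 The Fast Runs

We use two standard facts.

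**(a)** Let $\varphi$ be convex and $\beta$-smooth, and let $\eta\le1/\beta$. The gradient step is nonexpansive and lowers $\varphi$ by at least $\frac\eta2\|\nabla\varphi\|^2$. After $k$ steps, $\varphi(x_k)-\varphi(x^\circ)\le\|x_0-x^\circ\|^2/(2\eta k)$ for every $x^\circ$.

**(b)** Let $f$ be $C$-smooth with $f(0)-\inf f\le C$, and let $F(\theta)\le f(0)$. Then a gradient step with $\eta\le c/(1+\|\theta\|^2)$ lowers $F$ by at least $\frac\eta2\|\nabla F\|^2$. Indeed, $\|\nabla f\|\le C$ on this sublevel set, the step has length at most 1, and $\nabla F$ is $C(1+\|\theta\|^2)$-Lipschitz on the unit ball around $\theta$.

Steps as in (b) satisfy (1). A step on one factor as in (a) satisfies (1) once $\gamma$ is sufficiently large (for $B$) or sufficiently small (for $A$).

For invertible $U$, put $A^\circ=(U^{-1}\ \ U^{-1}/\sigma)$. Substitution shows that
$$F(A^\circ,B)-\min f\le mJ+Cm\le\tau/4\tag{16}$$
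provided that $\|B\|\|U^{-1}\|\le C$. On task (2), the weaker condition $\sum_j4^{-j}b_j^2\le Cb_0^2$ suffices.

**Full finetuning.** Taking $U=I$ and $V=0$ in (16) gives a comparator of norm $C\sqrt\kappa$. Fact (a) then gives $O(\kappa)$ steps.

**One change of ratio.** Rescale so that $\|A_0\|=1$. Then $\|P_0^{-1}\|\le C$. The choice $U=P_0^{-1}$, $V=0$ has loss at most $F_*+Cm$. By (a), $O(1)$ steps on $B$ give $F\le F_*+1/100$ and $\|B\|\le C$.

On either task, this implies $\sigma_{\min}(UP_0)\ge1/6$. So $\|U^{-1}\|\le C$, and (16) holds with $\|A^\circ\|\le C\sqrt\kappa$. By (a), $O(\kappa)$ steps on $A$ solve the task.

**LoRA+ on the transposed task.** Transpose back, so that $A_0=0$ and $B_0$ is Gaussian. Let $\varsigma$ be the norm of the relevant entries of $B_0$, and rescale so that $\|B_0\|=1$. With probability at least $1-\delta/2$, we have $\varsigma^2\ge c/n$ and $\|U_0^{-1}\|^2\le C\sqrt\kappa$, and the condition for (16) holds.

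Let $\eta$ be a small constant. By (a), with $B$ frozen, $k=C\kappa^{3/2}$ steps on $A$ at rate $\eta$ reach excess loss $\tau/2$.

Now train $B$ as well, at rate $\zeta\le ck^{-4}$. In coordinates with equal rates, the condition in (b) reads
$$\sqrt{\eta\zeta}+\eta\|B\|^2+\zeta\|A\|^2\le c.$$
While it holds, summing the decreases in (b) gives $\|A_t\|\le C\sqrt k$ and $\|B_t-B_0\|\le C\sqrt{\zeta k}$. By induction, it holds for all $t\le k$.

Each update of $A$ therefore differs from the update with $B$ frozen by at most $Ck\sqrt\zeta$. By nonexpansiveness, the final products $BA$ of the two runs differ by at most $Ck^2\sqrt\zeta$. For small $c$, this changes the loss by at most $\tau/2$. In the original coordinates the ratio is $\eta/(\zeta\varsigma^4)$, so every $\lambda\ge Cn^2\kappa^6$ is attainable. ∎

### A.6 Proof of Theorem 2

**Part 1.** Suppose a change of $A$ violates Definition 3; the case of $B$ is symmetric. Run $k=\lceil R^2N^2/\varepsilon\rceil$ steps on $A$ at rate $1/\|B\|^2$. By (a), the loss falls by at least $\varepsilon/2$.

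The squared step lengths sum to at most $4/\|B\|^2$. So $N$ increases by at most $2\sqrt k$, and is multiplied by at most $4R/\sqrt\varepsilon$. There are at most $4/\varepsilon$ such phases. Summing their lengths gives the bound.

**Part 2.** Since $\|\nabla f(0)\|\le2$ and $F\le f(0)-\varepsilon$, convexity gives $\|A\|\|B\|\ge\varepsilon/2$. So $N\le3\|A\|\|B\|/\varepsilon$. At an inefficient iterate, convexity in the offending factor then gives
$$(1+\|\theta\|)\,\|\nabla F\|\ge\xi:=\varepsilon^2/(3R).$$
By (b), $\|\Delta\theta\|\le2(1+\|\theta\|)\Delta F/\xi$. Over a stretch of inefficient iterates, $1+\|\theta\|$ therefore grows by a factor of at most $\exp(4/\xi)$. Each step of the stretch lowers $F$ by at least $c\xi^2/(1+\|\theta_t\|)^4$. The total decrease is at most 2, which gives the bound.

**Part 3.** Take task (2) with $n=\lceil\sqrt\kappa\rceil$, $\gamma=1$, and the step sizes of part 2. These steps satisfy (1). With positive probability, the initialization has type I and bounded norm, and the first step lowers $F$ by at least $c/n$.

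By Lemma 1 and its hypothesis (i), every later step before $t_0$ lowers $F$ by at least $c\min(1/n,m)$. So $t_0=O(\sqrt\kappa)$, $\|\theta_{t_0}\|=O(1)$ and $F(\theta_{t_0})\le f(0)-\frac14$.

For $t_0\le t\le T$, Section A.3 gives $F\ge\frac12-m$. Replacing $q$ by $p/\sigma$ changes $A$ by at most $2\sqrt\kappa\,\|A\|$. It lowers the loss to $2F^{\rm s}$, which is at most $1/100$ by (8). So none of these iterates is $(\frac14,R)$-efficient for $R=2\sqrt\kappa$, and there are $\exp(\Omega(R))$ of them. ∎
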